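# PAIRWISE INDEPENDENCE CAN SLOW MEAN GLIVENKO-CANTELLI CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a Borel probability measure on a separable metric space $(S,d)$. Take two sequences of random variables, all with law $\mu$: an independent sequence $X_1,X_2,\dots$, and a sequence $Y_1,Y_2,\dots$ in which only each pair is required to be independent. Write

$$\mu_n=(\delta_{X_1}+\cdots+\delta_{X_n})/n,\qquad \nu_n=(\delta_{Y_1}+\cdots+\delta_{Y_n})/n .$$

By Etemadi's strong law [6], $\nu_n$ converges weakly to $\mu$ almost surely, as $\mu_n$ does. We ask whether $\nu_n$ must converge as fast in the mean, when distance is measured by the dual bounded Lipschitz metric $\beta$ (see Section 2).

Suppose that $K\epsilon^{-s}$ sets of diameter at most $2\epsilon$ suffice to cover $S$, for every $\epsilon\le1$. Dudley [5] showed that $E\beta(\mu_n,\mu)$ is then $O(n^{-1/s})$ if $s>2$, and $O(n^{-1/2}\log n)$ if $s=2$. His proof dominates $\beta$ by a sum of absolute values of linear statistics and estimates each by its standard deviation. It therefore applies unchanged to $\nu_n$.

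For the unit square the true order is $(n^{-1}\log n)^{1/2}$ ([1], [15]), while Kloeckner [9] found a Cantor set for which the whole logarithm is needed. In both cases the sharp upper bound holds for pairwise independent samples; for the square see Bobkov and Ledoux [3]. The general estimates of the mean in [7] and [14] also use only first and second moments. So do bounds obtained by enclosing the Lipschitz functions in an ellipsoid (cf. [4], [13]) or by passing to a negative Sobolev norm (cf. [2]). One might hope that some refinement of this method gives the order of $E\beta(\mu_n,\mu)$ for every $\mu$.

We show that none does. In Section 6 we obtain a compact space satisfying Dudley's hypothesis with $s=2$, a measure $\mu$, and a pairwise independent sequence for which

$$\sup_n n^{1/2}E\beta(\mu_n,\mu)<\infty,\qquad n^{1/2}E\beta(\nu_n,\mu)\to\infty .$$

The independent sample even satisfies the central limit theorem in the norm defining $\beta$. The divergence we prove is very slow: it is at least $(\log\log^*n)^\alpha$ for each $\alpha<\frac12$. No such example exists with $s<2$. In Section 7 we deduce that a bounded Lipschitz ball can be a Donsker class without lying in any ellipsoid with square-summable axes.

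It is known that the central limit theorem can fail under pairwise independence [8]. I know of no earlier example in which pairwise independence makes the order of $E\beta$ larger.

The example is assembled from finite graphs, defined in Section 3. Every point carrying mass lies on $k$ circuits. A current already flowing in a circuit can carry a small symmetric disturbance at almost no extra expected cost. Independent noise can thus be sent along whichever circuits have large currents, which saves a factor $(\log k)^{1/2}$ (Section 4). Pairwise independent noise can be chosen so that this saving is impossible (Section 5).

Several devices are borrowed. Repeated substitution of a graph for an edge is familiar from the diamond graphs ([11], [12]). Stopping a test function when its slope becomes large goes back to [1]. The use of Walsh functions to produce pairwise independent signs is classical.

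## 2. Definitions and preliminaries

Let $\|f\|_L$ be the Lipschitz constant of $f$, and put $\|f\|_{BL}=\|f\|_L+\sup|f|$. Then

$$\beta(\nu,\mu)=\|\nu-\mu\|^*_{BL}=\sup\{\textstyle\int f\,d(\nu-\mu):\|f\|_{BL}\le1\}.$$

For a signed measure $\lambda$ of total mass $0$ on a bounded space, let $\|\lambda\|=\sup\{\int f\,d\lambda:\|f\|_L\le1\}$. Thus $\beta(\nu,\mu)\le\|\nu-\mu\|$. The least number of sets of diameter at most $2\epsilon$ needed to cover $S$ is $N(S,\epsilon)$.

The letter $C$ denotes absolute constants. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$. Let $\log^*n$ be the least $r$ with $\operatorname{tow}(r)\ge n$.

Consider a finite connected graph with directed edges $e$ of lengths $\ell_e>0$. Its vertices carry the shortest path metric, directions being ignored. The *slope* of a function on $e$ is its increment along $e$ divided by $\ell_e$. Its Lipschitz constant is its largest absolute slope. A *flow* assigns a real number $J_e$ to each edge. If $\lambda$ gives the net outflow at each vertex, summation by parts yields

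$$\|\lambda\|\le\textstyle\sum_e\ell_e|J_e|.\tag{1}$$

We use two standard facts ([10], Chapters 4 and 6). Let the $g_i$ be independent standard normal variables. For independent integrable random vectors $V_i$, independent of the $g_i$,

$$E\|\textstyle\sum(V_i-EV_i)\|\le3E\|\sum g_iV_i\|.\tag{2}$$

For fixed vectors $v_i$ and numbers $|b_i|\le1$,

$$E\|\textstyle\sum b_ig_iv_i\|\le E\|\sum g_iv_i\|.\tag{3}$$

Random variables $\zeta_y=\pm1$ will be called *orthogonal signs* if $E\zeta_y=0$ and $E\zeta_y\zeta_z=0$ for $y\ne z$. The next result turns such signs into samples, by the usual device of mixing a positively correlated scheme with a negatively correlated one.

**2.1. PROPOSITION.** *Let finitely many Borel sets $A_y$ partition $S$, with $p_y=\mu(A_y)\ge p>0$. Suppose $n\ge8/p$ and every $np_y$ is an integer. On a finite probability space let $\zeta_y$ be orthogonal signs, and let $h$ be a random function with $\|h\|_{BL}\le1$. Write $h_y$ for the $\mu$-average of $h$ on $A_y$. Then there are pairwise independent $Y_1,\dots,Y_n$ with law $\mu$ such that*

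$$2n^{1/2}E\beta(\nu_n,\mu)\ge\textstyle\sum_yp_y^{1/2}E\zeta_yh_y-1 .$$

PROOF. Let $\lambda_y$ be $\mu$ conditioned on $A_y$, and put

$$\eta=\textstyle\sum_y p_y^{1/2}\zeta_y(\lambda_y-\mu),\qquad \Delta=\sum_yp_y\lambda_y\otimes\lambda_y-\mu\otimes\mu .$$

Then $E\eta=0$ and $E\eta\otimes\eta=\Delta$. Also $|d\eta/d\mu|\le2p^{-1/2}$, so $\mu+(n-1)^{-1/2}\eta$ is a probability measure.

Toss an independent fair coin. On heads, draw the $Y_i$ from this measure, independently given $(\zeta,h)$. Each pair then has law $\mu\otimes\mu+\Delta/(n-1)$. On tails, draw $np_y$ independent points from each $\lambda_y$ and list all $n$ points in uniformly random order. Each pair then has law $\mu\otimes\mu-\Delta/(n-1)$. Overall, each pair has law $\mu\otimes\mu$.

Testing against $h$ on the event of heads gives

$$2(n-1)^{1/2}E\beta(\nu_n,\mu)\ge E\textstyle\int h\,d\eta=\sum_yp_y^{1/2}E\zeta_yh_y-E\big(\int h\,d\mu\cdot\sum_yp_y^{1/2}\zeta_y\big).$$

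The last expectation is at most $1$ by orthogonality, q.e.d.

## 3. The networks

Fix integers $m\ge k\ge16$, and put

$$\theta=k^{-1/2},\qquad\varphi=\big(8/(k\log k)\big)^{1/2}<1 .$$

A *network* is a rooted graph as in Section 2 whose edges also have weights $w_e>0$. The *cost* of $e$ is $\ell_ew_e$. Each edge either has one of the colours $1,\dots,k$ or is a *spoke*.

A spoke leads from a vertex $x$, called an *atom*, to a vertex $c(x)$, its *centre*. We denote the length and weight of this spoke by $a_x$ and $\sigma_x$. The atoms with a given centre form a *cube*, identified with $\{-1,1\}^m$. Changing the sign of the $i$th coordinate of $x$ gives $x^i$.

We construct networks $G_k,G_{k-1},\dots,G_0$ in this order. Let $\Gamma_j$ be the total cost, and $F_j$ the total weight, of the spokes of $G_j$.

The network $G_k$ has one cube, whose centre is the root, with $a_x=\theta$ and $\sigma_x=2^{-m}$. For each $i\le k$ and each pair $\{x,x^i\}$ it has a *diamond* of colour $i$. This consists of two new vertices, an *entry* and an *exit*, and four edges

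$$\text{entry}\to x\to\text{exit},\qquad\text{entry}\to x^i\to\text{exit},$$

each of length $1$ and weight $2^{-m}\varphi$.

Every $G_j$ will have the following properties.

- For $i\le j$ the edges of colour $i$ form diamonds, whose entries and exits meet no other edges.
- Each atom $x$ lies on one diamond of each colour $i\le j$. Its edges have length $a_x/\theta\le1$ and weight $\varphi\sigma_x$.
- $\Gamma_j\ge\theta$, and hence $F_j\ge1$.

Given $G_j$ with $j\ge1$, put $L=400k^2F_j$ and add two vertices $y_-,y_+$. For each diamond of colour $j$, with edges of length $b$ and weight $w$, add an edge from $y_-$ to its entry and an edge from its exit to $y_+$. These two edges, called *leads*, have colour $j$, length $L-b$ and weight $2w$. Call the result $G_j^+$.

In $G_j^+$ the weights of colour $j$ form a flow of size $\varphi F_j$ from $y_-$ to $y_+$, along paths of length $2L$. Their total cost is $2L\varphi F_j$, of which the diamonds account for the fraction

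$$\gamma=\Gamma_j/(\theta LF_j).$$

To *replace* an edge $e$ of colour $j$, delete it and insert a copy of $G_j^+$ with $y_-$ at its tail and $y_+$ at its head. In the copy, multiply all lengths by $\ell_e/(2L)$ and all weights by $w_e/(\varphi F_j)$. The new edges of colour $j$ are the *children* of $e$. Together they have the same cost as $e$. A child has the same *depth* as $e$ if it is a lead, and depth one greater if it belongs to a diamond.

To form $G_{j-1}$, start with a root carrying one loop of colour $j$, with length $1$, weight $1$ and depth $0$. Perform

$$T=\lceil k/(2\gamma)\rceil\le kLF_j\tag{4}$$

rounds. In each round, replace every edge of colour $j$ which is present at the start of that round and has depth less than $k$. We list all the replacements in a fixed order, round by round.

The first two properties are inherited, so only the bound on $\Gamma_{j-1}$ needs checking. Colour $j$ always has total cost $1$. Its mean depth, weighted by cost, rises by at most $\gamma$ per round, and so is less than $k/2$ before every round. Each round therefore replaces edges of total cost at least $\frac12$. Replacing $e$ creates spokes of total cost $\ell_ew_e\gamma\theta/(2\varphi)$. Hence

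$$\Gamma_{j-1}\ge\frac T2\cdot\frac{\gamma\theta}{2\varphi}\ge\frac{k\theta}{8\varphi}\ge\frac{k(\log k)^{1/2}}{23}\ge\theta .\tag{5}$$

This completes the construction. We write $\Gamma=\Gamma_0$.

**3.1. LEMMA.** *For each $k\ge16$ one can choose $m$ so that the following hold.*

(a) *Every vertex of every $G_j$ is within distance $2$ of the root.*

(b) *The coloured edges of $G_0$ have total cost at most $23\Gamma(\log k)^{-1/2}$.*

(c) *Summing over the cubes $Q$ of $G_0$, we have $\sum_Q(\sum_{x\in Q}\sigma_x^2)^{1/2}\le\Gamma/k$.*

(d) *The number of vertices of $G_0$, and the numbers $\sigma_x$, $1/\sigma_x$ and $1/\Gamma$, are at most $\operatorname{tow}(Ck)$.*

PROOF. Part (a) is clear for $G_k$. Replacements do not increase distances between existing vertices. In $G_{j-1}$, every atom lies on a closed path of colour $j$ and length $1$ through the root. By induction, each vertex of an inserted copy of $G_j$ is within $4/(2L)$ of an atom. This proves (a).

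By (5), the cost of colour $j$ in $G_{j-1}$ is at most $23k^{-1}(\log k)^{-1/2}$ times the cost of the spokes. Later steps only take rescaled copies of these edges, so the ratio is preserved. Summing over $j$ gives (b).

The children of $e$ have total weight $4w_e$, and the spokes created with them have total weight $w_e/\varphi$. With (4), this gives

$$F_k=1,\qquad F_{j-1}\le4^T/\varphi\le k\,4^{400k^3F_j^2}.$$

Thus all the numbers $F_j$ and $T$ are at most $\operatorname{tow}(Ck)$, *whatever the value of $m$*. The sum in (c) equals $2^{-m/2}F_0$, and $\Gamma\ge\theta$. So (c) holds for some $m\le\operatorname{tow}(Ck)$.

Finally, $G_k$ has $(2k+1)2^m$ edges. Suppose $G_j$ has $D$ edges, all of weight at least $w$, where $w\le1$. Then $G_{j-1}$ has at most $(2D)^T$ edges, all of weight at least $(w/F_j)^T$. Iterating $k$ times, and using $\sigma_x\le F_0$, proves (d), q.e.d.

From now on $m$ is so chosen. For $\omega\subset\{1,\dots,m\}$ we write $\chi_\omega(x)=\prod_{i\in\omega}x_i$.

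## 4. Independent noise

Moving the noise at each atom along its spoke would cost about $\Gamma$. Independence allows something better.

**4.1. PROPOSITION.** *If $g_x$ are independent standard normal variables indexed by the atoms of $G_0$, then*

$$E\|\textstyle\sum_x\sigma_xg_x(\delta_x-\delta_{c(x)})\|\le C\Gamma(\log k)^{-1/2}.$$

PROOF. We construct a flow $J_e=w_eZ_e$ and apply (1).

*One cube.* Consider $G_k$, and let real *inputs* $z_1,\dots,z_k$ be given. Expand $g_x=\sum_\omega\hat g(\omega)\chi_\omega(x)$. The coefficients are independent centred normal variables with variance $2^{-m}$. Put

$$\Lambda(\omega)=\textstyle\sum_{i\in\omega,\,i\le k}z_i,$$

and call $\omega$ *good* if $\Lambda(\omega)\ge k/4$. For $i\le k$ define

$$\xi_i=\frac1{2\varphi}\sum_{\omega\text{ good},\ \omega\ni i}\frac{\hat g(\omega)}{\Lambda(\omega)}\chi_\omega,\qquad r=\sum_{\omega\text{ not good}}\hat g(\omega)\chi_\omega .$$

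Since the empty set is not good, we have

$$2\varphi\textstyle\sum_iz_i\xi_i(x)+r(x)=g_x,\qquad\xi_i(x^i)=-\xi_i(x),\qquad\sum_xr(x)=\sum_xg_x .\tag{6}$$

Let $Z=r(x)$ on the spoke of $x$. On the edges of colour $i$ leaving and entering $x$, let $Z$ be $z_i(1+\xi_i(x))$ and $z_i(1-\xi_i(x))$ respectively.

By (6), the net outflow is $\sigma_xg_x$ at $x$ and $-\sum_x\sigma_xg_x$ at the centre. A diamond of colour $i$ with edge weight $w$ carries exactly $2wz_i$ out of its entry and into its exit.

Each $\xi_i(x)$ is centred normal, with variance at most

$$4/(k\varphi)^2=(\log k)/(2k).\tag{7}$$

Moreover $Er(x)^2$ is the proportion of sets $\omega$ which are not good. Averaging $(\Lambda(\omega)-k/2)^2$ over $\omega$ and applying Markov's inequality gives

$$Er(x)^2\le4k^{-2}\big[\big(\textstyle\sum_i(z_i-1)\big)^2+\sum_iz_i^2\big].\tag{8}$$

*The recursion.* Suppose the flow on $G_j$ has been defined for all inputs $z_1,\dots,z_j$. Given inputs $z_1,\dots,z_{j-1}$ for $G_{j-1}$, put $Z=1$ on its initial loop. When an edge $e$ is replaced, use the inputs $z_1,\dots,z_{j-1},Z_e$ in the new copy of $G_j$, and put $Z=Z_e$ on its leads.

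The leads balance the entries and exits of colour $j$. The copy carries $w_eZ_e$ out of the tail of $e$ and into its head, so the net outflows at old vertices do not change. On $G_0$, which needs no inputs, we obtain a flow with net outflow $\sum_x\sigma_xg_x(\delta_x-\delta_{c(x)})$.

*The cost.* Order the cubes of $G_{j-1}$ first by the replacement which created them, and then by their order in $G_j$. The inputs of each cube of $G_0$ depend only on the noise in earlier cubes.

For any coloured edge, including one that is later replaced, $Z_e$ is a product of at most $k$ factors $1\pm\xi$, coming from distinct cubes. Given the noise in all earlier cubes, each such $\xi$ is centred normal with variance bounded by (7). By symmetry,

$$E|1\pm\xi|=E\max(1,|\xi|)\le1+E\xi^4 .$$

Successive conditioning now gives

$$EZ_e=1,\qquad EZ_e^2\le\Big(1+\frac{\log k}{2k}\Big)^k\le k^{1/2},\qquad E|Z_e|\le\Big(1+\frac{3\log^2k}{4k^2}\Big)^k\le2 .$$

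By 3.1(b), the coloured edges contribute at most $46\Gamma(\log k)^{-1/2}$ to the expected cost.

Now fix a cube $Q$, with random inputs $z_1,\dots,z_k$. Each input is some $Z_e$, so $Ez_j^2\le k^{1/2}$. The factors of $z_j$ come from cubes in the copy of $G_{j-1}$ to which $Q$ belongs. The factors of $z_1,\dots,z_{j-1}$ come from cubes preceding that copy. Hence

$$E(z_j\mid z_1,\dots,z_{j-1})=1,$$

and the variables $z_j-1$ are orthogonal. Averaging (8) gives $Er(x)^2\le8k^{-1/2}$. The spokes therefore contribute at most $3k^{-1/4}\Gamma$, and the proof is complete.

## 5. Pairwise independent signs

**5.1. PROPOSITION.** *On a finite probability space there are orthogonal signs $\zeta_x$, indexed by the atoms of $G_0$, and a random function $h$ on $G_0$ vanishing at the root, such that*

$$\|h\|_L\le5,\qquad E\zeta_xh(x)\ge a_x/4\quad\text{for every atom }x .$$

On each cube the signs will be a random Walsh function, multiplied by a random sign. That function will not depend on the $i$th coordinate when the slope of colour $i$ is already large. We compensate on the other outcomes, so that its unconditional law is uniform. The following statement is suited to induction.

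**5.2. LEMMA.** *Let $0\le j\le k$ and $\pi_1,\dots,\pi_j\in[0,1]$. On a finite probability space there are a random function $h$ on $G_j$ vanishing at the root and, for each cube $Q$, a random sign $\epsilon_Q$ and a random set $\omega_Q\subset\{1,\dots,m\}$, with the following properties. Write $\zeta_x=\epsilon_Q\chi_{\omega_Q}(x)$ for $x\in Q$.*

(i) *$Eh=0$ at every vertex, and $\|h\|_L\le5$. On edges of colour $i\le j$ the absolute slope is at most $\theta$, and it is $0$ if $\pi_i=0$.*

(ii) *For each $Q$ the events $\{i\in\omega_Q\}$ are independent. Their probabilities are $\pi_i$ for $i\le j$, and $\frac12$ for $i>j$.*

(iii) *$E\zeta_x=0$, and $E\zeta_x\zeta_y=0$ when $x$ and $y$ lie in different cubes.*

(iv) *$E\zeta_xh(x)\ge(1-1/k)^{k-j}a_x$.*

PROOF. For $j=k$, choose $\omega_Q$ as in (ii) and let $\epsilon_Q$ be an independent fair sign. Put $h(x)=\theta\zeta_x$ at the atoms. At the entry and exit of the diamond through $x$ and $x^i$, let $h$ be the average of $h(x)$ and $h(x^i)$. The slopes on this diamond are $\pm\theta$ if $i\in\omega_Q$, and $0$ otherwise. All four properties follow.

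Assume the lemma for some $j\ge1$, and fix $\pi_1,\dots,\pi_{j-1}$. Define a function $\tau$ on $G_j^+$ as follows. Put $\tau(y_\pm)=\pm L$. At the entry and exit of a diamond of colour $j$ with edge length $b$, put $\tau=-b$ and $\tau=b$ respectively. Elsewhere put $\tau=0$. Then $\tau$ has slope $1$ on edges of colour $j$ and slope $0$ on all other edges.

We define $h$ on $G_{j-1}$ one replacement at a time, starting from the value $0$ at the root. The slope on each edge $e$ of colour $j$ will be written $u_e+v_e$. Both terms are $0$ on the initial loop. We maintain

$$Eu_e=Ev_e=0,\qquad Eu_e^2\le1,\qquad Ev_e^2\le1/k,\qquad|u_e|\le3,\qquad|v_e|\le2 .\tag{9}$$

When $e$ is to be replaced, put

$$\pi_j=\frac{1\{|u_e|\le2\}}{2\Pr(|u_e|\le2)},\qquad I=1\{|v_e|\le1\}.$$

By (9) we have $0\le\pi_j\le\frac23$, $E\pi_j=\frac12$ and $EI\ge1-1/k$.

Conditionally on everything chosen so far, draw a function $h'$ on $G_j$, together with signs and sets for its cubes, from the law given by the induction hypothesis for $\pi_1,\dots,\pi_j$. Use these signs and sets in the new copy. Extend $h'$ by $h'(y_\pm)=0$, and on the copy define

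$$h=\frac{h(y_-)+h(y_+)}2+\frac{\ell_e}{2L}\big((u_e+v_e)\tau+Ih'\big).\tag{10}$$

This agrees with the existing values at the ends of $e$.

On a child of $e$, the slope of $h$ is $u_e+v_e$ plus $I$ times the slope of $h'$ on the corresponding edge of $G_j^+$. Add this increment to $u$ if the child belongs to a diamond, and to $v$ if it is a lead.

We check (9). The increments have conditional mean $0$, by (i). Along a line of descent, $u$ receives at most $k$ increments, each of size at most $\theta$. They vanish once $|u|>2$, since then $\pi_j=0$. This gives the assertions about $u$.

By 3.1(a) we have $|h'|\le10$. So $v$ receives at most $T$ increments, each of size at most $10/(L-1)\le20/L$. They vanish once $|v|>1$, since then $I=0$. By (4),

$$Ev_e^2\le400T/L^2\le400kF_j/L=1/k .$$

Thus (9) is maintained.

Property (i) now follows from (9) and (10), because on edges not of colour $j$ the slope of $h$ is $I$ times that of $h'$.

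For (ii), the conditional probability of any given value of $\omega_Q$ is an affine function of $\pi_j$. Averaging therefore replaces $\pi_j$ by $\frac12$.

In (iii), $E\zeta_x=0$ by conditioning. For two cubes in the same copy, apply the induction hypothesis conditionally. For cubes in different copies, the sign drawn later has conditional mean $0$.

Finally, $\tau=0$ at every atom, and the first term of (10) is known before $\zeta_x$ is drawn. Hence

$$E\zeta_xh(x)\ge EI\cdot(1-1/k)^{k-j}a_x,$$

which gives (iv) for $j-1$, q.e.d.

PROOF OF 5.1. Take $j=0$. Each $\omega_Q$ is now uniformly distributed. For distinct $x,y$ in one cube this gives $E\zeta_x\zeta_y=\prod_i(1+x_iy_i)/2=0$. Together with (iii), this shows that the signs are orthogonal. Since $(1-1/k)^k\ge\frac14$, the proof is finished.

## 6. The example

**6.1. THEOREM.** *There exist a countable compact metric space $S$ with $N(S,\epsilon)\le7\epsilon^{-2}$ for $0<\epsilon\le1$, a probability measure $\mu$ on $S$, and a pairwise independent sequence $Y_1,Y_2,\dots$ with law $\mu$, such that:*

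(a) *For independent samples, $E\beta(\mu_n,\mu)\le Cn^{-1/2}$ for all $n$. Moreover $n^{1/2}(\mu_n-\mu)$ converges in law to a Gaussian limit for the norm $\|\cdot\|_{BL}^*$.*

(b) *For every $\alpha<\frac12$ and all large enough $n$,*

$$E\beta(\nu_n,\mu)\ge n^{-1/2}(\log\log^*n)^\alpha .$$

PROOF. *The space.* We proceed in stages $t=1,2,\dots$. At stage $t$, take the network $G_0$ with $k=k_t=4^{2^t}$. Multiply its weights by a constant so that $\sum\sigma_x^2=1$. The conclusions of 3.1, 4.1 and 5.1 remain true, with a larger $C$ in 3.1(d).

Let $P$ be the least power of $4$ not smaller than the number of vertices. Then $\Gamma=\sum a_x\sigma_x\le P^{1/2}$. Let $M\ge1$ be the least power of $2$ for which

$$B_t=(2^{-t}M/P)^{1/2}\,\Gamma$$

is at least $2^{t/2}t^{-2}$. Then

$$2^{t/2}t^{-2}\le B_t\le2\cdot2^{t/2}t^{-2},\qquad B_t/M\le2^{-t/2}.\tag{11}$$

Assign to stage $t$ the first $M$ positive integers $l$ which satisfy $4^l\ge P$ and exceed all integers assigned earlier. For each such *level* $l$, take $4^l/P$ copies of the vertex set of $G_0$, with distances multiplied by $2^{-l}$. Identify the roots of all copies from all stages to one point $o$, and measure distances between copies through $o$. This defines $S$.

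Level $l$ has at most $4^l$ points, all within $2^{1-l}$ of $o$. So $S$ is compact, and

$$N(S,\epsilon)\le1+\textstyle\sum_{2^l<2/\epsilon}4^l\le7\epsilon^{-2}.$$

*The measure.* For a level $l$ of stage $t$ put $q_l=2^{-t}4^{-l}P/M$. Give an atom $x$ in a copy at this level the mass $p_x$, defined as the largest integral power of $2$ not exceeding $q_l\sigma_x^2$. Stage $t$ has total mass at most $2^{-t}$. Put all remaining mass at $o$. For each level $l$ of stage $t$,

$$\textstyle\sum_{\text{copies at level }l}2^{-l}q_l^{1/2}\,\Gamma=B_t/M .\tag{12}$$

*Proof of (a).* Let $n_x$ be the number of $X_1,\dots,X_n$ equal to $x$. Then $n^{1/2}(\mu_n-\mu)=\sum_t\lambda_{nt}$, where

$$\lambda_{nt}=n^{-1/2}\textstyle\sum_x(n_x-np_x)(\delta_x-\delta_o)$$

and $x$ ranges over the atoms of stage $t$. Applying (2) and collecting the normal variables at each atom gives

$$E\|\lambda_{nt}\|\le3n^{-1/2}E\|\textstyle\sum_xn_x^{1/2}g_x(\delta_x-\delta_o)\| .$$

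Put $b_x=\min(n_x,np_x)^{1/2}$. The last sum is $R_1+R_2+R_3$, where

$$R_1=\textstyle\sum b_xg_x(\delta_x-\delta_{c(x)}),\qquad R_2=\sum(n_x^{1/2}-b_x)g_x(\delta_x-\delta_{c(x)}),$$

$$R_3=\textstyle\sum n_x^{1/2}g_x(\delta_{c(x)}-\delta_o).$$

Since $b_x\le(nq_l)^{1/2}\sigma_x$, we may apply (3) and 4.1 in each copy, conditionally on the sample. With (12) this gives

$$E\|R_1\|\le Cn^{1/2}B_t(\log k_t)^{-1/2}.$$

For a cube $Q$ at level $l$,

$$E\big|\textstyle\sum_{x\in Q}n_x^{1/2}g_x\big|\le\big(nq_l\sum_{x\in Q}\sigma_x^2\big)^{1/2}.$$

So 3.1(a), 3.1(c) and (12) give $E\|R_3\|\le2n^{1/2}B_t/k_t$.

For $R_2$, use the two bounds $n_x^{1/2}-b_x\le n_x$ and $n_x^{1/2}-b_x\le|n_x-np_x|/(np_x)^{1/2}$. They yield

$$E(n_x^{1/2}-b_x)\le\min(np_x,1)=(np_x)^{1/2}\min\big((np_x)^{1/2},(np_x)^{-1/2}\big).$$

For a fixed atom of $G_0$, the mass $p_x$ is divided by $4$ from one level to the next. The last minimum therefore has sum at most $4$ over the levels of the stage. Since $d(x,c(x))\le2^{-l}a_x$, (12) gives $E\|R_2\|\le4n^{1/2}B_t/M$.

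By (11) and $\log k_t\ge2^t$, we conclude that

$$E\|\lambda_{nt}\|\le Ct^{-2}\quad\text{for all }n\text{ and }t .$$

Summing over $t$ proves the bound in (a). Each finite partial sum of $\sum_t\lambda_{nt}$ obeys the finite-dimensional central limit theorem, and the remainders are small in mean norm, uniformly in $n$. This proves the convergence in law.

*Proof of (b).* Let $N_t$ be $8$ divided by the smallest mass of an atom of stage $t$. By 3.1(d), the numbers $P$ and $M$ and the levels of stage $t$ are at most $\operatorname{tow}(Ck_t)$. Hence $N_t\le\operatorname{tow}(Ck_t)$, with a larger $C$. Also $N_t\to\infty$.

Let $N\ge N_t$ be a power of $2$. Partition $S$ into the individual atoms of stage $t$ and one remaining set, which has mass at least $\frac12$. All these masses are multiples of $1/N$.

On each copy of stage $t$ take an independent version of the signs and the function of 5.1, multiplying the function by $2^{-l}$. Give the remaining set an independent fair sign, and put $h=0$ on the other stages. The signs are orthogonal, $\|h\|_{BL}\le15$, and $h=0$ almost everywhere on the remaining set. By (12),

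$$\textstyle\sum_xp_x^{1/2}E\zeta_xh(x)\ge B_t/(4\sqrt2)\ge B_t/6 .$$

Apply 2.1 to $h/15$. We obtain a block of $N$ pairwise independent variables with law $\mu$, whose empirical measure $\nu$ satisfies

$$2N^{1/2}E\beta(\nu,\mu)\ge B_t/90-1 .\tag{13}$$

Form $Y_1,Y_2,\dots$ from independent blocks of lengths $N=1,2,4,\dots$. For each $N$ use the largest $t$ with $N_t\le N$. If there is none, use independent variables. The whole sequence is pairwise independent.

The first $n$ terms include a complete block of length $N>n/4$. Given this block, each of the other terms $\delta_{Y_i}-\mu$ has mean $0$. For large $n$, Jensen's inequality and (13) therefore give

$$n^{1/2}E\beta(\nu_n,\mu)\ge\tfrac14(B_t/90-1),$$

where $t$ is the stage used for that block.

Since $n<4N_{t+1}\le\operatorname{tow}(Ck_t^2)$, we have $\log\log^*n\le C2^t$. Now (b) follows from (11), and the proof is complete.

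## 7. Second-moment bounds

We now state what the example excludes.

**7.1. COROLLARY.** *Let $S$ and $\mu$ be as in 6.1, let $\alpha<\frac12$, and let $n$ be large enough, depending only on $\alpha$. Let $\epsilon\ge0$, and let $f_1,f_2,\dots\in L^2(\mu)$ have standard deviations $s_1,s_2,\dots$. These may depend on $n$. Suppose that, for $p=1$ or $p=2$,*

$$\beta(\nu,\mu)\le\epsilon+\big(\textstyle\sum_j|\int f_j\,d(\nu-\mu)|^p\big)^{1/p}$$

*for all finitely supported probability measures $\nu\ll\mu$. Then*

$$\epsilon+n^{-1/2}\big(\textstyle\sum_js_j^p\big)^{1/p}\ge n^{-1/2}(\log\log^*n)^\alpha .$$

*In particular, $\{f:\|f\|_{BL}\le1\}$ is a $\mu$-Donsker class which lies in no ellipsoid of $L^2(\mu)$ with square-summable semi-axes.*

PROOF. Pairwise independence gives $E(\int f_j\,d(\nu_n-\mu))^2=s_j^2/n$. Take $\nu=\nu_n$ and apply 6.1(b).

The Donsker property is 6.1(a). An enclosing ellipsoid with orthonormal directions $u_j$ and semi-axes $b_j$ would give the hypothesis with $p=2$, $\epsilon=0$ and $f_j=b_ju_j$, for every $n$. This forces $\sum b_j^2=\infty$, q.e.d.

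The case $p=1$ includes the partition estimates of [5], however the partitions are chosen. The case $p=2$ includes Fourier and negative Sobolev estimates with a deterministic smoothing error, for any fixed weights.

The exponent $2$ in Theorem 6.1 cannot be lowered. If $N(S,\epsilon)\le K\epsilon^{-s}$ with $s<2$, the argument at the end of Section 3 of [5] bounds $n^{1/2}E\beta(\nu_n,\mu)$ by a constant multiple of $\sum_r3^{-r}3^{rs/2}$, which is finite. For $s=2$ the same argument gives $O(\log n)$.

We do not claim that the growth in 6.1(b) is the largest possible. I do not know whether such an example exists in a Euclidean space, or with four-wise independent variables.
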